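# Long Horizons and Non-Existence of Equilibria in Mixed Mean Field Fisheries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dayanıklı and Laurière introduced two mean field models of a fishery between competition and cooperation. In the mixed individual model every fisher is partly altruistic, and in the mixed population model a fraction of the fishers cooperate. Equilibria were obtained for short horizons, and we ask whether they exist for long ones. We keep the original setting of open-loop controls and real-valued efforts, with the same costs for all fishers. We assume that fishing is profitable at carrying capacity and, except for the first two results on the mixed individual model, that sustainable revenue per unit effort increases with the stock. The purely competitive and purely cooperative models have solutions for every horizon, as does the forward-backward system for the means in the mixed individual model. Yet every proper mixture, of either kind, has no equilibrium once the initial stock is small enough and the horizon long enough. Approximate equilibria separate the two models. Mixed individuals always have one whose error is bounded in the horizon. A mixed population either has one too, with a global turnpike estimate, or has a smallest error that grows linearly from every initial condition. An explicit criterion decides between the two cases, and both occur for every proportion of cooperators in $(0,1)$.

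## 1 Introduction

### 1.1 Background

Users of a common pool resource are rarely all selfish or all cooperative. Dayanıklı and Laurière (2025), cited below as DL, describe the intermediate situations by two extensions of mean field games (MFGs).

- In the *mixed individual* (MI) model, each agent acts as if she controlled a fraction $1-\lambda$ of the mean field.
- In the *mixed population* (MP) model, a fraction $1-p$ of the agents minimize their joint cost and the others are selfish.

The value $1$ of either parameter gives an MFG, and the value $0$ gives mean field control (MFC).

The main application in DL is a fishery with a logistic stock. Their Theorems 5 and 6 give an equilibrium when the horizon is small, and they indicate that local solutions can be patched together under suitable conditions. Sustainability, however, is a long-term matter, and rebuilding a collapsed stock takes a long time. Both pure models turn out to be solvable on every horizon. It is therefore natural to ask: *does a mixture of competition and cooperation still have an equilibrium in the long run?*

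### 1.2 Literature review

The general existence results that we know for mixed models use convexity or a linear-quadratic structure. See Carmona et al. (2026) for interpolated games and Dayanıklı and Laurière (2024) for the MI and MP models. Cao et al. (2026) give necessary conditions for the related mean field control games, and sufficient conditions in the linear-quadratic case. The fishery has neither structure, because its cost is not convex in the effort.

Recent work on the long-time behavior of harvesting treats the pure models, with spatial diffusion. Lamonaca et al. (2026a) find multiple stationary solutions of the MFC system. Lamonaca et al. (2026b) and Aihara and Makida (2026) obtain long-time convergence and local turnpike results for the MFG. Cohen and Zitridis (2026) prove turnpike estimates for $N$-player games under displacement monotonicity. We know of no long-horizon result, positive or negative, for the mixed fisheries.

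Several of our ideas have predecessors.

- Non-concave profits can destroy static oligopoly equilibria (Roberts and Sonnenschein 1977), although symmetric Cournot equilibria survive (McManus 1964).
- The variational argument in Appendix B.3 is adapted from Bergstrom and Varian (1985) and Armstrong and Vickers (2018).
- The MP equilibrium resembles the cartel and fringe equilibrium of Salant (1976). The effect of inelastic demand on a fishery goes back to Copes (1970).
- The kink behind Theorems 2 and 4 is similar to the one that excludes simultaneous adoption in the timing game of Reinganum (1981).
- We integrate out terms linear in the growth rate as in Spence and Starrett (1975), and we use monotonicity in the spirit of Cardaliaguet et al. (2012).

### 1.3 Contributions and paper outline

We obtain three kinds of results, under the assumptions of Section 2.1.

First, the small time condition of DL cannot be removed for any $\lambda$ or $p$ in $(0,1)$. There is no equilibrium when a sufficiently depleted stock has time to recover (Theorems 2 and 4). This holds for all admissible cost and price coefficients, including those of the experiments in DL.

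Second, the MI forward-backward system for the means is solvable for every horizon (Theorem 1). Solving it therefore does not certify an equilibrium.

Third, we determine when the failure is negligible per unit of time. It always is in the MI model (Theorem 3). In the MP model it is negligible exactly when an explicit algebraic condition holds. Otherwise no behavior, stationary or not, comes close to equilibrium (Theorems 5 and 6).

Section 2 recalls the models. Sections 3 and 4 state the results for the MI and MP models. The proofs are in the appendices.

## 2 Mixed fisheries models

### 2.1 Dynamics and costs

A fisher's effort follows $dX_t=\alpha_t\,dt+\sigma\,dW_t$, with $X_0\in L^2$ and $\alpha$ progressively measurable and square-integrable. Given a deterministic aggregate effort $e$, the stock solves
$$\dot K=rK(1-K/\mathcal K)-qKe,\qquad K_0=\rho\mathcal K,$$
and the fisher pays
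$$\mathbb E\int_0^T\Big(c_1X+\tfrac{c_2}2X^2+\tfrac{c_3}2\alpha^2-(p_0-p_1qKe)KX\Big)dt .$$
All coefficients are positive and common to all fishers.

We measure time in units of $1/r$, stock in units of $\mathcal K$ and effort in units of $r/q$, and we rescale the cost. This reduces the model to $r=q=\mathcal K=p_1=1$, with new positive coefficients $c_i$ and with $p_0$ replaced by $b=p_0/(p_1r\mathcal K)$. The stock and the margin per unit effort are then
$$\dot K=K(1-K-e),\quad K_0=\rho,\qquad R^e=bK-K^2e-c_1. \tag{1}$$
A constant stock $k$ requires the effort $1-k$ and yields the margin
$$m(k)=k^3-k^2+bk-c_1 .$$

We use two assumptions.

- **(A1)** $c_1<b$. Fishing is profitable at carrying capacity.
- **(A2)** $b>1/3$. Equivalently $m'>0$: sustainable revenue per unit effort increases with the stock.

The experiments in DL have $b=8/3$ and $c_1=2/3$ in these units, so both hold there.

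### 2.2 Equilibria

A *path* is an element of $H^1(0,T)$. We set
$$Q(\phi,\psi)=\int_0^T(c_2\phi\psi+c_3\dot\phi\dot\psi),\qquad \|\phi\|^2=Q(\phi,\phi),\qquad j(x;e)=\tfrac12\|x\|^2-\int_0^TxR^e .$$
Write $X=x+\tilde X$ and $\alpha=\dot x+\tilde\alpha$, where $x=\mathbb E X$. The cost equals $j(x;e)+\frac12\mathbb E\int(c_2\tilde X^2+c_3\tilde\alpha^2)$. The last term has a minimizer among centered controls, and it involves neither $x$ nor $e$. The equilibria of DL are thus described by their means, as follows. Every minimization is over paths with the prescribed initial value.

**Definition 1 (MI-MFNE).** A path $e$ is a mixed individual mean field Nash equilibrium if it minimizes $x\mapsto j(x;\lambda e+(1-\lambda)x)$.

**Definition 2 (MP-MFE).** A pair $(x,y)$, with $e=px+(1-p)y$, is a mixed population mean field equilibrium if

1. the non-cooperative effort $x$ minimizes $j(\cdot\,;e)$;
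2. the cooperative effort $y$ minimizes $y'\mapsto j(y';px+(1-p)y')$.

In an *$\epsilon$-equilibrium*, each minimization is achieved up to $\epsilon$.

The two models share one control problem. Put $a=1-\lambda$ and $u=\lambda e$ in the MI model, and $a=1-p$ and $u=px$ in the MP model. For $a>0$, the mixed individual or the cooperative group takes the outside effort $u$ as given and chooses $e$ to minimize
$$\Gamma(e,u)=a\,j\Big(\frac{e-u}a;e\Big)=\frac1{2a}\|e-u\|^2-\int_0^T(e-u)R^e .$$
Let $\gamma=c_2/(2a)$ and $c(w)=c_1w+\gamma w^2$. At a constant stock $k$ and a constant $u$, the cost per unit of time is
$$G(k,u)=\gamma w^2-w\,m(k)=c(w)-wk\big(b-k(1-k)\big),\qquad w=1-k-u. \tag{2}$$

## 3 Mixed individual fisheries model

### 3.1 Solvability result

Take expectations in the forward-backward system of DL (Corollary 1), and put $\mu=-aK\overline Y^1$ in their notation. This gives (1) together with
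$$\begin{cases}c_3\ddot e=c_1+c_2e-bK+(1+a)K^2e+\mu, & e_0\text{ given},\quad \dot e_T=0,\\ \dot\mu=K\mu-aKe\,(b-2Ke), & \mu_T=0.\end{cases} \tag{3}$$

**Theorem 1 (Solvability for every horizon).** *For all positive coefficients, all $\lambda\in[0,1]$ and all $T,\rho>0$, the system (1), (3) has a solution, and every MI-MFNE solves it. For $\rho\le1$ and fixed $e_0$, the functions $K,e,\dot e,\ddot e,\mu$ are bounded uniformly over all solutions, $T$ and $\rho$. For $\lambda\in\{0,1\}$, an equilibrium exists for every $T$ and $\rho$.*

See Appendix B.1 for the proof.

### 3.2 Non-existence result

**Theorem 2 (No MI-MFNE for a depleted stock).** *Assume (A1), and fix $\lambda\in(0,1)$ and the initial effort. There is $\rho_0\in(0,1)$ such that no MI-MFNE exists when $\rho\le\rho_0$ and $T\ge4\log(1/\rho)$.*

Appendix B.2 contains the proof. Informally, an equilibrium would consist of a long rebuilding phase followed by fishing, and the outside effort would rise at the expected date of recovery. An altruistic fisher believes that she can move this date. If she advances it, she has the fishery to herself for a while. If she delays it, she saves rebuilding costs and gives up only a shared fishery. One of the two deviations is always profitable. A selfish fisher cannot move the date and a planner faces no outside effort, so the pure models escape the argument.

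**Remark 1.** Efforts are real-valued in DL, and a negative effort acts as restocking. Theorems 2 and 4 use this feature, and they do not cover a variant with the constraint $X\ge0$. The threshold $\rho_0$ is not explicit, so they say nothing about the particular runs with $\rho=0.7$ in DL.

### 3.3 Approximate equilibrium result

**Theorem 3 ($\epsilon$-equilibria for the MI model).** *Assume (A1) and (A2), and fix $\lambda\in(0,1)$ and the initial data. There is a constant $C$ such that a $C$-equilibrium exists for every $T$.*

This is proved in Appendix B.3. The error per unit of time thus vanishes as $T\to\infty$. By Theorem 2, $C$ cannot in general be replaced by $0$.

## 4 Mixed population fisheries model

Throughout this section, (A1) and (A2) hold and $p\in(0,1)$.

### 4.1 Non-existence result

**Theorem 4 (No MP-MFE for a depleted stock).** *Fix the initial efforts. There are $\rho_0\in(0,1)$ and $A>0$ such that no MP-MFE exists when $\rho\le\rho_0$ and $T\ge A\log(1/\rho)$.*

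The proof, in Appendix C.3, uses the same two deviations as Theorem 2. The MP model also has a second obstruction, which does not depend on the initial stock.

### 4.2 Approximate equilibrium result

At a constant stock $k$, the non-cooperative fishers wish to supply the total effort $U(k)=p\,m(k)/c_2$.

**Definition 3.** A *steady state* is a number $k^*>0$ that minimizes $G(\cdot,U(k^*))$ on $(0,\infty)$. Its efforts are $x^*=m(k^*)/c_2$ and $y^*=(1-k^*-px^*)/a$.

**Theorem 5 (Long-horizon alternative).** *There is at most one steady state. For any initial data there is a constant $C$, independent of $T$ and $\epsilon$, with the following properties.*

1. *If a steady state exists, there is a $C$-equilibrium for every $T$, and every $\epsilon$-equilibrium satisfies*
$$\int_0^T\big((K-k^*)^2+(x-x^*)^2+(y-y^*)^2\big)dt\le C(1+\epsilon).$$
2. *If no steady state exists, every $\epsilon$-equilibrium has $\epsilon\ge T/C-C$. In particular, there is no MP-MFE for any large $T$.*

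See Appendix C.2. One might expect a missing steady state to be replaced by a cycle, in which the cooperative group alternates between two stock levels. The second statement rules this out, whatever the adjustment cost $c_3$.

### 4.3 Steady state characterization result

Let $\nu$ be the unique real root of the increasing cubic $m(\nu)+\gamma(3\nu-1)$, and put
$$\Delta=3\nu^2-2\nu+1-2b-2\gamma,\qquad k_\pm=\tfrac12\big(1-\nu\pm\sqrt\Delta\big).$$

**Theorem 6 (Criterion).** *There is no steady state if and only if*
$$\Delta>0\quad\text{and}\quad U(k_-)<2\nu<U(k_+). \tag{4}$$
*This never happens when $b+\gamma\ge1/2$. For every $p\in(0,1)$, it happens on a nonempty open set of coefficients $(b,c_1,c_2)$ satisfying (A1) and (A2).*

The proof is in Appendix C.1. Condition (4) requires $b<1/2$, which means that demand is inelastic at the maximum sustainable yield $1/4$. The coefficients used in DL therefore fall under the first case of Theorem 5.

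**Example.** Take $b=0.35$, $c_1=0.012$, $c_2=0.032$ and $p=0.2$. Then $\nu=0.1$, $k_-=0.3$ and $k_+=0.6$. Against the outside effort $0.2$, the cooperative group is indifferent between these two stocks. It prefers a high stock against any smaller outside effort, and a low stock against any larger one. But the high stock attracts the outside effort $U(0.6)=0.3375$, and the low stock attracts only $U(0.3)=0.1875$. Each choice provokes the response that makes the other one better. All the efforts and prices involved are positive.

## 5 Conclusion

Mixing competition and cooperation does not preserve the existence of equilibria. Both pure fisheries are solvable on every horizon, while under our assumptions every proper mixture loses its equilibrium when a collapsed stock must be rebuilt. For mixed individuals the defect stays bounded. For mixed populations it can grow linearly with the horizon, exactly under condition (4).

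Three questions remain open: exact existence for moderate initial stocks, the effect of a sign constraint on efforts, and whether strategies that react to the observed stock restore existence.

## Appendix A. Tools common to both models

An interval in subscript restricts $\Gamma$ or $\|\cdot\|$ to that interval. Constants $C$ may change from line to line and never depend on $T$. With $v=\dot K/K$, equation (1) gives
$$e=1-K-v,\qquad R^e=m(K)+K\dot K. \tag{5}$$

### A.1 Gluing

By (5), a path can be specified through its log-stock $\ell=\log K\in H^2$. Suppose that two pieces meet at a time where $\ell$ and $\dot\ell$ have bounded jumps. Suppose also that, on an adjacent unit interval, $\ell$ is bounded above and $\dot\ell$ is bounded in $H^1$. Adding a cubic polynomial with bounded coefficients on that interval removes the jumps and leaves the other endpoint unchanged. On the interval, the new effort is bounded in $H^1$ and its margin is bounded. We call this *gluing*. Initial conditions are imposed in the same way.

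Let $t_\rho=2+\max(0,-\log\rho)$. For $k>0$, define the path $e^{(k)}$ by taking $\ell_t=\log\rho+t$ before $t_\rho$ and $\ell_t=\log k$ afterwards, and gluing on $[0,1]$ and $[t_\rho-1,t_\rho]$. This path, its derivative and its margin are bounded, uniformly for bounded $\rho$ and $e_0$. After $t_\rho$ it equals $1-k$ and its stock is $k$.

### A.2 The date of recovery

For numbers $n_\circ>0$ and $w_\circ<n_\circ$, put
$$H(n)=-c(w_\circ)-c'(w_\circ)(n-w_\circ)=\gamma w_\circ^2-(2\gamma w_\circ+c_1)n .$$

**Lemma 1.** *Suppose that*
$$-G(k,1-n_\circ)\le H(n_\circ)\quad\text{for all }k>0. \tag{6}$$
*Then $w_\circ<0$. If moreover $n_\circ>1$, then for all $k>0$, $w\ge0$ and $\kappa\le k$ with $k+w\le1$,*
$$w\kappa\big(b-\kappa(1-k)\big)-c(w)<H(k+w). \tag{7}$$

*Proof.* Taking $k=n_\circ$ in (6) gives $0\le H(n_\circ)=\gamma w_\circ(w_\circ-2n_\circ)-c_1n_\circ$. Hence $w_\circ<0$.

Let $\chi=n_\circ/(k+w)>1$. Since $H$ is affine and $H(0)>0$,
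$$H(k+w)>H(n_\circ)/\chi\ge0 .$$
Let $P$ be the left side of (7). We may assume $P>0$, so that $w>0$ and $\kappa>0$.

For $w'\in[0,\sqrt\chi\,w]$, the stock $k'=n_\circ-w'$ satisfies $k'\ge\chi k\ge\chi\kappa$. By continuity we can choose such a $w'$ with $w'k'=\chi w\kappa$. Then
$$k'(1-k')=k'w'-k'(n_\circ-1)\le\chi\kappa(w+1-n_\circ)\le\kappa(1-k),$$
because $\chi(w+1-n_\circ)=1-\chi k-(\chi-1)(n_\circ-1)$. Also $c(w')\le\chi c(w)$. By (2) and (6), $\chi P\le-G(k',1-n_\circ)\le H(n_\circ)$, which proves (7). ∎

**Lemma 2.** *Consider a sequence of problems with $\rho=\exp(-L)$, $L\to\infty$ and $e_0$ fixed, in which $e$ minimizes $\Gamma(\cdot,u)$. Suppose that there are times $\tau\le T-L$ with $\tau/L\to\theta\in(0,\infty)$, and a number $n_\circ>0$, such that the following hold with $w_\circ=n_\circ-1/\theta$.*

- *(i) $\|u-(1-n_\circ)\|^2_{[0,\tau]}=o(L)$ and $\Gamma_{[0,\tau]}(e,u)\ge\tau c(w_\circ)-o(L)$.*
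- *(ii) On $[\tau,\tau+L]$, uniformly in $L$: $\log K$ is bounded, $e$ and $u$ are bounded in $H^1$ on unit intervals, and $\int_s^t(1-u)\ge-C$ for $s\le t$.*

*Then (6) holds. Moreover, let $I_h=[\tau,\tau+hL]$, let $n_h$ be the average of $1-u$ on $I_h$, and let $P_h=-\Gamma_{I_h}(e,u)/(hL)$. For each small $h>0$, with $C$ independent of $h$,*
$$P_h\ge H(n_h)-Ch-o(1). \tag{8}$$

*Proof.* The deviations below are glued at each junction, and they eventually coincide with $(K,e)$. On $[0,\tau]$ their efforts, derivatives and margins are bounded. By (i), we may therefore replace $u$ by $1-n_\circ$ there, with an error $o(L)$.

Consider a piece on which the log-stock is bounded above and grows linearly with slope $v\in[1/C,C]$. The stock has a bounded integral on it. Its cost per unit of time is then $c(n_\circ-v)$, up to a bounded total error.

**Step 1: Earlier recovery.** Let the log-stock grow linearly from $-L$ to $0$ on $[0,\tau-hL]$, and let it equal $\log k$ on $[\tau-hL,\tau]$. Optimality of $e$ and (i) give, in the limit,
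$$\theta c(w_\circ)\le(\theta-h)\,c\Big(n_\circ-\frac1{\theta-h}\Big)+hG(k,1-n_\circ).$$
The derivative of $\theta\mapsto\theta c(n_\circ-1/\theta)$ is $-H(n_\circ)$. Letting $h\to0$ yields (6). By Lemma 1, $w_\circ<0$.

**Step 2: Later recovery.** On $I_h$, take the log-stock
$$\ell'_t=-\int_t^{\tau+hL}(1-u-w_\circ)\le C+w_\circ(\tau+hL-t).$$
The corresponding stock $K'$ has a bounded integral, and $e'-u=w_\circ-K'$. The cost on $I_h$ is thus $hL\,c(w_\circ)+O(1)$.

On $[0,\tau]$, let the log-stock grow linearly from $-L$ to $\ell'_\tau=-hL(n_h-w_\circ)$. Its slope is bounded away from zero for small $h$. Optimality gives
$$\theta c(w_\circ)-hP_h\le\theta\,c\Big(w_\circ+\frac{h(n_h-w_\circ)}\theta\Big)+hc(w_\circ)+o(1).$$
Expanding the quadratic $c$ gives (8). ∎

### A.3 Comparison with constant stocks

For a constant $\bar u\le1$, put $\bar G=\min_{\mathbb R}G(\cdot,\bar u)$ and
$$\mathcal E(e)=\int_0^T\Big(G(K,\bar u)-\bar G+\gamma v^2+\dot K^2+\frac{c_3}{2a}\dot e^2\Big).$$

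**Lemma 3.** *Assume (A2), and fix $k>0$ and $t_1>0$. For every path $e$, with constants uniform for bounded $\rho$,*
$$\Gamma(e,\bar u)\ge T\bar G+\mathcal E(e)-Ct_\rho, \tag{9}$$
$$-\int_0^T(e-1+k)\big(R^e-m(k)\big)\ge\int_0^T(K-k)\big(m(K)-m(k)\big)-Ct_\rho, \tag{10}$$
$$\|e\|_{[0,t_1\wedge T]}+\int_0^{t_1\wedge T}|R^e|\le C\big(1+\mathcal E(e)\big)^{3/4}. \tag{11}$$
*If $G(k,\bar u)=\bar G$ and $u$ is a fixed Lipschitz function equal to $\bar u$ after $t_1$, then $e^{(k)}$ minimizes $\Gamma(\cdot,u)$ up to an error bounded in $T$.*

*Proof.* For constants $z\le1$ and $\beta\ge-c_1$, (5) gives
$$\int(e-z)^2=\int\big((1-K-z)^2+v^2\big)+\Big[2K-2(1-z)\log K\Big]_0^T$$
and
$$\begin{aligned}-\int(e-z)(R^e-\beta)={}&\int\big(\dot K^2-(1-K-z)(m(K)-\beta)\big)\\&+\Big[\tfrac23K^3-\tfrac{2-z}2K^2+bK-(c_1+\beta)\log K\Big]_0^T .\end{aligned}$$
The two bracketed functions are bounded below on $(0,\infty)$, and they are at most $Ct_\rho$ at $K=\rho$. The choice $(z,\beta)=(\bar u,0)$ gives (9). The choice $(z,\beta)=(1-k,m(k))$ gives (10).

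Since $G(\cdot,\bar u)$ is a monic quartic, $K^4\le C(1+G(K,\bar u)-\bar G)$. Then (11) follows from (5) and Hölder's inequality.

For the last claim, (9) and (11) show that every path $e$ satisfies
$$\Gamma(e,u)\ge T\bar G+\mathcal E(e)-C\big(1+\mathcal E(e)\big)^{3/4}\ge T\bar G-C,$$
where $C$ now depends on $\rho$. On the other hand, $\Gamma(e^{(k)},u)\le T\bar G+C$. ∎

## Appendix B. Proofs for the MI model

### B.1 Solvability

*Proof of Theorem 1.* Multiply the terms $-bK+(1+a)K^2e+\mu$ in the first line of (3) by $\vartheta\in[0,1]$. We bound all solutions of the resulting systems.

**Step 1: Lower bound on the effort.** Put $z=Ke=K-K^2-\dot K$ and $D_{t,s}=\exp(-\int_t^sK)$. Then
$$\mu_t=a\int_t^TD_{t,s}(bz_s-2z_s^2)\,ds .$$
We have $\int_t^TD_{t,s}K_s\,ds\le1$, and an integration by parts gives $\int_t^TD_{t,s}z_s\,ds\le1+K_t$. Hence $\mu\le b(1+K)$, and $c_3\ddot e\le c_1+b+c_2e$ wherever $e\le0$.

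At a minimum point of $e$ in $(0,T]$ we have $\ddot e\ge0$; at $T$ this uses $\dot e_T=0$. Therefore $e\ge-M$, where $M=\max(|e_0|,(c_1+b)/c_2)$. It follows that $K\le\max(\rho,1+M)$.

**Step 2: Upper bound.** Let $f=e+M+1\ge1$ and $F=\max f$. By Step 1, $\int_t^TD_{t,s}K_sf_s\,ds\le C$. Since $|z|\le CKf$,
$$|\mu|\le C\big(1+\max(Kf)\big). \tag{12}$$
In particular $|\ddot e|\le CF$. This gives $|\dot e|\le C_1F$ for some $C_1\ge1$, by the mean value theorem on $[t,t+1]$ if $t\le T-1$, and by $\dot e_T=0$ otherwise.

Suppose that $f_t\ge2f_0$. The interval of length $f_t/(2C_1F)\le1$ ending at $t$ then lies in $[0,T]$, and $f\ge f_t/2$ on it. By (1),
$$K_t\le C\exp\big(-f_t^2/(4C_1F)\big).$$
Thus $Kf\le C\sqrt F$ at such times. The same bound is clear at the other times, so $|\mu|\le C\sqrt F$ by (12).

At a positive maximum of $e$ in $(0,T]$, the equation gives $c_2e\le C\sqrt F$. Hence $F\le C$, and all the stated bounds follow.

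**Step 3: Existence.** For $e\in C([0,T])$, compute $K$ and $\mu$. Let $\mathcal T(\vartheta,e)$ solve the linear boundary value problem obtained by freezing the terms multiplied by $\vartheta$. The map $\mathcal T$ is continuous and compact, $\mathcal T(0,\cdot)$ is constant, and the fixed points are bounded uniformly in $\vartheta$. Under these three conditions, the Leray–Schauder theorem (Gilbarg and Trudinger 2001, Theorem 11.6) gives a fixed point at $\vartheta=1$.

**Step 4: Equilibria.** Let $a>0$. A variation $\phi$ of $e$ with $\phi_0=0$ changes $K$ to first order by $-K\psi$, where $\dot\psi+K\psi=\phi$ and $\psi_0=0$. At $u=\lambda e$, the first variation of $\Gamma(\cdot,u)$ is
$$Q(e,\phi)+\int(aK^2e-R^e)\phi+\int aKe(b-2Ke)\psi .$$
The last integral equals $\int(K\mu-\dot\mu)\psi=\int\mu\phi$. So every equilibrium solves (3).

For $\lambda=1$ we have $\mu=0$, and (3) is the Euler–Lagrange equation of the strictly convex functional $j(\cdot\,;e)$. It is then both necessary and sufficient.

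For $\lambda=0$, the functional $j(e;e)\ge\frac12\|e\|^2+c_1\int e-b^2T/4$ is coercive. It is weakly lower semicontinuous because $H^1$ embeds compactly in $C([0,T])$. Hence it has a minimizer. ∎

### B.2 Non-existence

*Proof of Theorem 2.* Suppose that there are equilibria with $L=\log(1/\rho)\to\infty$ and $T\ge4L$. They satisfy the bounds of Theorem 1. We check the hypotheses of Lemma 2 with $u=\lambda e$.

**Step 1: The option not to fish.** We claim that, for every $\delta\in(0,1)$,
$$\Gamma_{[s,t]}(e,u)\le C_\delta\quad\text{if } t-s\ge\log(\delta/K_s)\text{ and either }K_t\ge\delta\text{ or }t=T. \tag{13}$$
We may assume $t-s\ge2$. Let $K'$ and $K''$ start from $K_s$ at time $s$, with efforts $\lambda e$ and $0$ respectively. The stock has the explicit form
$$\frac1{K_t}=\frac1{K_s}\exp\int_s^t(e-1)+\int_s^t\exp\Big(\int_{s'}^t(e-1)\Big)ds' .$$
Hölder's inequality gives $K'_t\ge K_t^\lambda(K''_t)^{1-\lambda}$, and the same formula gives $K''_t\ge\delta/2$. Also $K'\le C$.

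If $K_t\ge\delta$, then $\log K'_t$ and $\log K_t$ differ by at most $C_\delta$. So we can glue $\log K'$ to $\log K$ at $s$, and also at $t$ when $t<T$. The resulting deviation has $e'=u$ on $[s,t]$ outside two unit intervals. This proves (13).

**Step 2: Recovery occurs and lasts.** Fix a small $\delta$. If $K\le\delta$ on $[s,t]$, then (5) gives
$$\Gamma_{[s,t]}(e,u)\ge a\int_s^t(c_1e-bKe)\ge ac_1\Big(\frac{t-s}2-\log\frac{K_t}{K_s}\Big). \tag{14}$$
Let $\tau$ be the first time at which $K=\delta$, or $T$ if there is none. Either $\tau\le L$, or (13) and (14) apply on $[0,\tau]$. In both cases $\tau\le2L+C_\delta$. For large $L$, it follows that $K_\tau=\delta$ and $\tau\le T-L$. Since $v$ is bounded, we may pass to a subsequence with $\tau/L\to\theta\in(0,2]$.

By (13) and (14), each later excursion of $K$ below $\delta$ has length at most $C_\delta$. Hence $\log K$ is bounded on $[\tau,T]$. Since $1-u=a+\lambda K+\lambda v$, hypothesis (ii) follows.

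**Step 3: The rebuilding phase.** On $[0,\tau]$, system (3) gives
$$c_3\ddot e-c_2e-c_1-\mu=O(K),\qquad\dot\mu=O(K),$$
with constants independent of $\delta$. For fixed $t$, the bounded function $g_s=e_s+(c_1+\mu_t)/c_2$ therefore satisfies $|c_2g_s-c_3\ddot g_s|\le C\delta(1+|s-t|)$. The Dirichlet Green function of this operator is at most $C\exp(-\omega|s-t|)$, where $\omega=\sqrt{c_2/c_3}$. With $\bar v=1+(c_1+\mu)/c_2$, we obtain
$$|v_t-\bar v_t|\le C\big(\delta+\exp(-\omega t)+\exp(-\omega(\tau-t))\big).$$
For small $\delta$ and a large constant $M$, this is at most $1/20$ on $I=[M,\tau-M]$.

The average of $v$ on $I$ tends to $1/\theta\ge1/2$, so $\bar v\ge2/5$ at some point of $I$. Consider the component of $\{\bar v\ge3/10\}\cap I$ containing that point. On it $v\ge1/4$, hence $\int K\le4\int\dot K\le4\delta$. So $\bar v$ oscillates by at most $C\delta<1/10$ there, and the component is all of $I$.

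It follows that $K_t$ and $|\mu_t-\mu_0|$ are at most $C\exp(-(\tau-t)/4)$ on $[0,\tau]$. Multiply the equation for $g=e+(c_1+\mu_0)/c_2$ by $g$ and integrate by parts. This gives $\|g\|_{[0,\tau]}\le C$. By (5), the average of $e$ on $[0,\tau]$ tends to $e_\circ=1-1/\theta$. Thus $\|e-e_\circ\|^2_{[0,\tau]}=o(L)$, and (i) holds with
$$n_\circ=1-\lambda e_\circ>0,\qquad w_\circ=ae_\circ .$$

**Step 4: Conclusion.** Lemmas 1 and 2 give $w_\circ<0$, hence $n_\circ>1$. Let $L\to\infty$ and then $h\to0$, along subsequences such that $P_h\to P$ and the averages of $K$ and $Ke$ on $I_h$ converge to $k>0$ and $z$. By (5) and Jensen's inequality, the average of $e$ tends to $1-k$, and $z\le k(1-k)$.

Put $w=a(1-k)$, so that $n_h\to k+w$. By (8) and Jensen's inequality,
$$H(k+w)\le P\le a(bz-z^2)-c(w). \tag{15}$$
Applying (13) with $\delta$ replaced by a lower bound for $K$ on $[\tau,T]$ gives $P\ge0$. There are three cases.

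- If $k>1$, then $z\le1-k$ and $P\le a(b-c_1)(1-k)<0$ by (A1), which is impossible.
- If $k=1$, then $z\le0$ and (15) gives $H(1)\le0$. This contradicts (7) with $w=0$.
- If $k<1$, then (15) contradicts (7) with $\kappa=z/(1-k)$. ∎

### B.3 Approximate equilibrium

*Proof of Theorem 3.* For real $z$, let
$$\Phi(z)=\tfrac{c_2}2z^2-az\,m(1-z)-\lambda\int_0^zm(1-s)\,ds .$$
Its derivative $c_2z-m(1-z)+az\,m'(1-z)$ is negative for $z\le0$ and positive for $z\ge1$. So $\Phi$ has a global minimizer $\bar z\in(0,1)$. Direct expansion gives
$$\begin{aligned}G(1-z,\lambda\bar z)-G(1-\bar z,\lambda\bar z)={}&\Phi(z)-\Phi(\bar z)+\lambda\gamma(z-\bar z)^2\\&+\lambda\int_{\bar z}^z\big(m(1-s)-m(1-z)\big)ds .\end{aligned}$$
The right side is nonnegative by (A2). Hence $k=1-\bar z$ minimizes $G(\cdot,\lambda\bar z)$. The last claim of Lemma 3, with $\bar u=\lambda\bar z$ and $u=\lambda e^{(k)}$, shows that $e^{(k)}$ is a $C$-equilibrium. ∎

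## Appendix C. Proofs for the MP model

### C.1 Steady states

Let $\underline k\in(0,1)$ be the zero of $m$, and let $B(u)$ be the set of minimizers of $G(\cdot,u)$ on $\mathbb R$.

**Lemma 4.** *There is exactly one $k^*$ in the convex hull of $B(U(k^*))$. With $u^*=U(k^*)$, we have $0<u^*<1-\underline k$ and $B(u^*)\subset(\underline k,1-u^*)$. A steady state exists if and only if $k^*\in B(u^*)$, and it then equals $k^*$.*

*Proof.* Since $\partial_k\partial_uG=2\gamma+m'>0$, we have $\min B(u)\ge\max B(u')$ for $u<u'$. The function $U$ is strictly increasing. So $k\mapsto\operatorname{conv}B(U(k))$ is nonincreasing and upper semicontinuous, with compact intervals as values. It therefore has exactly one fixed point.

If $u<1-\underline k$, then $G(\cdot,u)$ takes negative values, and does so only in $(\underline k,1-u)$. Hence $B(u)$ lies in that interval. If $u\ge1-\underline k$, then $G(\cdot,u)$ is strictly increasing on $[\underline k,\infty)$. The first fact excludes $k^*\le\underline k$, and the second then excludes $u^*\ge1-\underline k$.

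The second fact also shows that a steady state $k$ has $U(k)<1-\underline k$. In that range, minimizing on $(0,\infty)$ and on $\mathbb R$ are equivalent, which gives the last claim. ∎

*Proof of Theorem 6.* For every real $s$, expanding (2) gives
$$G(k,2s)=\Big(k^2-(1-s)k+\frac{b+\gamma-s^2}2\Big)^2+\big(m(s)+\gamma(3s-1)\big)k+\text{const}.$$
A monic quartic has two minimizers exactly when it is a constant plus the square of a quadratic with distinct real roots. So $B(2s)$ has two points exactly when $s=\nu$ and $\Delta>0$, and they are then $k_\pm$.

By Lemma 4, there is no steady state exactly when $k^*$ lies strictly between two points of $B(u^*)$. This is (4). In that case $2\nu=u^*\in(0,1)$, so $3\nu^2-2\nu<0$, and $\Delta>0$ forces $b+\gamma<1/2$.

Given $p\in(0,1)$, put $s=\sqrt p/(2+\sqrt p)$ and $d=1-3s\in(0,1)$. Choose
$$b=\frac13+\frac{d^2}{12},\qquad\gamma=\frac{sd^2}{12},\qquad c_2=2a\gamma,\qquad c_1=\frac{1-d^3}{27}+\gamma(1-d).$$
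Then (A1) and (A2) hold, and substitution gives
$$\nu=s,\qquad\Delta=\frac{(1-s)d^2}6,\qquad m\Big(\frac{1-s}2\Big)=\frac{(1+s)d^3}{12}.$$
Since $p/a=4s^2/((1+s)d)$, the function $U$ equals $2\nu$ at the midpoint of $k_-$ and $k_+$. Thus (4) holds, and its strict inequalities persist for nearby coefficients. ∎

### C.2 The long-horizon alternative

We use $k^*$ and $u^*$ from Lemma 4, whether or not $k^*$ is a steady state. Put $m^*=m(k^*)$, and define $\bar G$ and $\mathcal E$ with $\bar u=u^*$. For a pair $(x,y)$, put $\xi=px-u^*$, $\eta=e-(1-k^*)$ and
$$E=\mathcal E(e)+\frac pa\int_0^T(K-k^*)\big(m(K)-m^*\big)+\frac1p\|\xi\|^2 .$$
Since $m'\ge b-1/3$ and $\eta=k^*-K-v$,
$$\int_0^T\big((K-k^*)^2+v^2+\dot K^2\big)+\|\xi\|^2+\|\eta\|^2\le CE. \tag{16}$$

**Lemma 5.** *Every $\epsilon$-equilibrium satisfies $E\le C(t_\rho+\epsilon)$, where $C$ is uniform for bounded $\rho$, $x_0$ and $y_0$.*

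*Proof.* **Step 1: Cooperative fishers.** For a path $e'$, put
$$\Xi(e')=\int\xi\,(R^{e'}-m^*)-\frac1aQ(\xi,e'-1+k^*).$$
Expanding $\Gamma(\cdot,u^*+\xi)$ gives
$$\epsilon\ge\Gamma(e,u^*)-\Gamma(e',u^*)+\Xi(e)-\Xi(e').$$
Take $e'=e^{(k)}$ with $k\in B(u^*)$, so that $\Gamma(e',u^*)\le T\bar G+Ct_\rho$. The times after $t_\rho$, if there are any, contribute
$$\big(m(k)-m^*+2\gamma(k-k^*)\big)\int_{t_\rho}^T\xi$$
to $\Xi(e')$. Since $\min B(u^*)\le k^*\le\max B(u^*)$, we can choose $k$ so that this contribution is nonpositive. Then $\Xi(e')\le C\sqrt{t_\rho}\,\|\xi\|$, and (9) yields
$$\mathcal E(e)+\Xi(e)\le\epsilon+Ct_\rho+C\sqrt{t_\rho E}. \tag{17}$$

**Step 2: Non-cooperative fishers.** The derivative of $j(\cdot\,;e)$ at $x$ is
$$\Lambda(\phi)=\frac1pQ(\xi,\phi)-\int(R^e-m^*)\phi .$$
By $\epsilon$-optimality, $|\Lambda(\phi)|\le\sqrt{2\epsilon}\,\|\phi\|$ whenever $\phi_0=0$. Apply this to $\xi-\xi_0(1-t)^+$ and $\eta-\eta_0(1-t)^+$. Together with (11) and (16), it gives
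$$|\Lambda(\xi)|+|\Lambda(\eta)|\le C\sqrt{\epsilon(1+E)}+C(1+E)^{3/4}. \tag{18}$$

**Step 3: Conclusion.** The definitions of $\Xi$ and $\Lambda$ give the identity
$$\Xi(e)=\frac1p\|\xi\|^2-\frac pa\int\eta\,(R^e-m^*)-\Lambda(\xi)-\frac pa\Lambda(\eta).$$
Insert it in (17), and use (10) with $k=k^*$ and (18):
$$E\le\epsilon+Ct_\rho+C\sqrt{t_\rho E}+C\sqrt{\epsilon(1+E)}+C(1+E)^{3/4}.$$
Young's inequality finishes the proof. ∎

*Proof of Theorem 5.* Uniqueness is in Lemma 4.

Suppose that there is no steady state. The nonnegative coercive functions $G(k,u^*)-\bar G$ and $(k-k^*)(m(k)-m^*)$ then have no common zero. So $E\ge T/C$, and Lemma 5 gives the second statement.

Suppose that $k^*$ is a steady state. The integral estimate follows from (16) and Lemma 5. To build a $C$-equilibrium, let $x$ move linearly from $x_0$ to $x^*$ on $[0,1]$ and then stay constant. Put $e=e^{(k^*)}$ and $y=(e-px)/a$. The cooperative error is bounded by Lemma 3. Both $\xi$ and $R^e-m^*$ vanish after $t_\rho$, so $|\Lambda(\phi)|\le C\|\phi\|$. The non-cooperative error is thus bounded as well. ∎

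### C.3 Non-existence for a depleted stock

*Proof of Theorem 4.* Put $L=\log(1/\rho)\ge1$. By Lemma 5, every equilibrium has $E\le CL$. If there is no steady state, then $E\ge T/C$ and the result follows. So assume that $k^*$ is a steady state.

**Step 1: The date of recovery.** Let $\tau_M$ be the first time at which $1/M\le K\le M$ and $|x|,|y|\le M$. Fix $M_0$ so that $(k^*,x^*,y^*)$ is interior to this set, and put $\tau=\tau_{M_0}$. By (16), the time spent outside the set is at most $C_0L$. Take $A=C_0+1$.

Suppose that there are equilibria with $L\to\infty$ and $T\ge AL$. Then $\tau\le C_0L\le T-L$. Since $\int_0^\tau v=L+O(1)$ and $\int v^2\le CL$, we also have $\tau\ge L/C$. We pass to a subsequence with $\tau/L\to\theta\in(0,\infty)$.

The restriction of an equilibrium to $[\tau_M,T]$ is an equilibrium of the game started at $\tau_M$. By Lemma 5, the quantities in (16), taken on $[\tau_M,T]$, are at most $C_M$. In particular $0\le\tau-\tau_M\le C_M$ for $M\ge M_0$.

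Take $M=M_0$. After $\tau$, the excursions of $K$ outside $[k^*/2,2k^*]$ have bounded length, and $\int v^2\le C$. So $\log K$ is bounded there. Since $\|\xi\|$ and $\|\eta\|$ are bounded on $[\tau,T]$ and $u^*<1$, hypothesis (ii) of Lemma 2 holds. Moreover,
$$P_h\to-G(k^*,u^*),\qquad n_h\to1-u^*. \tag{19}$$

**Step 2: Revenue is negligible before recovery.** In Steps 2 and 3, all integrals, norms and costs are taken on $[0,\tau]$. The bound $E\le CL$ gives $\int(K^4+\dot K^2+x^2+y^2)\le CL$. By Chebyshev's inequality and Step 1, $K<1/M$ outside a set of measure at most $CL/M^2+C_M$. Since $M$ is arbitrary, Hölder's inequality gives $\int(K+K^3)=o(L)$. By (5), the revenue per unit effort $S=R^e+c_1$ satisfies
$$\int|S|=o(L),\qquad\int Se\le b\int Ke\le o(L). \tag{20}$$

**Step 3: The rebuilding phase.** Put $u_\circ=-pc_1/c_2$, $n_\circ=1-u_\circ>1$, $w_\circ=n_\circ-1/\theta$ and $\zeta=u-u_\circ$. Then $\|\zeta\|^2\le CL$, and the Euler–Lagrange equation for $x$ reads $c_2\zeta-c_3\ddot\zeta=pS$.

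Let $\phi$ have bounded values at $0$ and $\tau$. Removing these values by cutoffs on the two end intervals of length one, we get $Q(\zeta,\phi)=p\int S\phi+o(L)$. The choices $\phi=1$, $\phi=\zeta$ and $\phi=e$, together with (20), give
$$\int\zeta=o(L),\qquad\int S\zeta=\frac1p\|\zeta\|^2+o(L),\qquad Q(\zeta,e)\le o(L).$$
Now expand
$$\Gamma(e,u)=\frac1{2a}\|e-u_\circ-\zeta\|^2+c_1\int(e-u_\circ-\zeta)-\int Se+\int S(u_\circ+\zeta).$$
The average of $e-u_\circ$ tends to $w_\circ$. By Jensen's inequality,
$$\Gamma(e,u)\ge\tau c(w_\circ)+\Big(\frac1{2a}+\frac1p\Big)\|\zeta\|^2-o(L).$$

Compare with the path $e'$ whose log-stock grows linearly from $-L$ to $0$ on $[0,\tau]$, glued to the equilibrium at both ends. It satisfies $\|e'-(1-L/\tau)\|\le C$, and its revenue per unit effort is bounded in $L^1\cap L^\infty$. Hence
$$\Gamma(e',u)=\tau c(w_\circ)+\frac1{2a}\|\zeta\|^2+o(L).$$
Optimality of $e$ forces $\|\zeta\|^2=o(L)$, and hypothesis (i) holds.

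**Step 4: Conclusion.** Lemma 2 and (19) give $-G(k^*,u^*)\ge H(1-u^*)$. Lemma 1, with $k=\kappa=k^*$ and $w=1-k^*-u^*>0$, gives the opposite strict inequality. This contradiction proves the theorem. ∎
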